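# Sharp worst-case convergence rate of RJMCMC samplers for repulsive locally stable point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortner, Descombes and Zerubia proved that the Geyer–Møller sampler, enriched with further reversible jump moves, is geometrically ergodic for locally stable point processes. Their result gives no explicit rate and restricts the added moves. We give a rate that holds for arbitrary added reversible moves, provided that a plain birth, a plain death and the null move are each proposed with probability at least $p$.

Let $\Lambda$ be the mean number of points of the dominating Poisson process, and $Z$ the acceptance probability of rejection sampling from it. The spectral gap is at least $c\,p\,Z\log(e/Z)/(1+\Lambda)$, with $c$ universal. If the process is also repulsive, the gap is at least $c\,p\,e^{-\Lambda/2}$. For $\Lambda\ge1$, this is the worst-case order over repulsive processes, up to a universal constant.

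These rates hold in $L^2$, and in total variation from the empty configuration. Harris recurrence and geometric ergodicity hold on an absorbing set of full measure. They hold at every configuration of positive density under a growth condition implied by the earlier hypotheses.

**Key-words:** point process sampler, RJMCMC, Geyer and Møller algorithm, local stability, spectral gap, Poincaré inequality

## Introduction

Marked point processes are a standard model for images containing an unknown number of objects. They are often simulated by a reversible jump Markov chain which mixes plain births and deaths with moves designed for the application. Ortner, Descombes and Zerubia [20] introduced such a sampler and proved that it converges geometrically when the target is locally stable.

To our knowledge, the available information on the speed of such chains is of two kinds:

- bounds obtained by waiting for the empty configuration, which hold for all locally stable targets but have a time scale of about $e^{\Lambda}$ or more;
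- bounds for the continuous time dynamics that are uniform in the volume, but need an activity below a threshold depending on the interaction.

This paper gives bounds which need no assumption on the activity or on the range of the interaction. We consider any reversible sampler that keeps plain births, plain deaths and the null move with probabilities bounded below. For a repulsive locally stable target, its relaxation time is $O(e^{\Lambda/2})$. This is the square root of the classical time scale, and it is attained. The main ingredient is a Poincaré inequality valid for every locally stable process, repulsive or not.

## 1 Notations

| Symbol | Meaning |
|---|---|
| $S$ | bounded Borel subset of $\mathbb R^d$ (positions and marks) |
| $\nu$ | finite, nonzero, atomless measure on $S$ |
| $\mathcal C$ | finite configurations $x\subset S$, with $n(x)$ points |
| $h$, $\pi$ | unnormalized density and target distribution |
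| $\mathcal C_h$ | the state space $\{x:h(x)>0\}$ |
| $D_uf(x)$ | $f(x\cup u)-f(x)$ |
| $s_+$ | $\max(s,0)$ |
| $P$ | transition kernel of the sampler |

All functions are measurable. The total variation distance is the supremum over events of the difference of probabilities.

## 2 Point process framework

The target $\pi$ has density proportional to $h$ with respect to the Poisson process of intensity $\nu$. The following condition is assumed throughout.

**Condition 1 (local stability).** *There is $R>0$ such that $h(x\cup u)\le R\,h(x)$ for all $x\in\mathcal C$ and $u\in S\setminus x$.*

Put $\sigma=R\nu$ and $\Lambda=\sigma(S)$. Let $\mu_t$ be the law of the Poisson process of intensity $t\sigma$, and define
$$g(x)=\frac{h(x)}{h(\emptyset)R^{n(x)}},\qquad Z=\int g\,d\mu_1 .$$
The function $g$ is nonincreasing for inclusion, and $g(\emptyset)=1$. We have
$$\pi=\frac{g\,\mu_1}{Z},\qquad e^{-\Lambda}\le Z\le 1,\qquad \pi(\emptyset)=\frac{e^{-\Lambda}}{Z}.$$
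Thus $Z$ is the success probability when one draws $x$ from $\mu_1$ and keeps it with probability $g(x)$.

The next condition is assumed only where stated.

**Condition 2 (repulsion).** *For all disjoint $x,y\in\mathcal C$, $\;h(x\cup y)\,h(\emptyset)\le h(x)\,h(y)$.*

It holds whenever $h(x\cup u)/h(x)$ is nonincreasing in $x$. Examples are the Strauss and hard core models, and detection models made of a bounded data term for each object and pairwise overlap penalties. It is preserved when $h$ is multiplied by the indicator of a family closed under taking subsets.

We use the Mecke formula and the Laplace functional of the Poisson process [17]. For bounded $F$, we put $T_tF(y)=\int F(y\cup x)\,\mu_t(dx)$. Differentiating the series $\mu_t=e^{-t\Lambda}\sum_n t^n\sigma^n/n!$ gives
$$\partial_tT_tF(y)=\int_S D_uT_tF(y)\,\sigma(du). \tag{1}$$

## 3 Basic sampler and earlier results

### 3.1 The Geyer and Møller algorithm and its extension

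The algorithm of [11] has two moves. A *plain birth* proposes to add a point drawn from $\nu/\nu(S)$. A *plain death* proposes to remove a uniformly chosen point. Geyer [10] proved Harris recurrence and geometric ergodicity under Condition 1.

The sampler of [20] adds moves that modify one point, and births and deaths in a neighborhood defined by a symmetric relation $\sim$. The main result of that report (Section 5.4) is that Geyer's conclusions persist. Besides Condition 1, it assumes:

- constant mixture weights, with a positive weight for the null move;
- bounds on the density of $\nu$, on the proposal densities and on the Jacobians;
- the *partition condition*: $S$ splits into finitely many cells, in each of which any two points are related.

The partition condition excludes, for instance, any relation requiring a positive minimal distance between neighbors.

### 3.2 Known rates

The proofs in [10, 20] drive the chain to $\emptyset$. The resulting minorization constant has the form $(\mathrm{const}/\Lambda)^m$, with $m$ of order $\Lambda$. The coupling bounds of Møller [19] in continuous time also go through $\emptyset$. Such arguments meet an obstacle even for the Poisson target $\mu_1$, for which the mean return time of the sampler to $\emptyset$ is $e^\Lambda$.

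For repulsive pair potentials, the continuous time dynamics has a gap uniform in the volume at low activity [2, 15]. The range of activities was enlarged in [14, 16, 12], and is unbounded for some special potentials. Where these results apply, they are much stronger than ours in large volumes. They give no bound beyond their thresholds.

The closest earlier inequalities concern the walk on a monotone subset of the discrete cube. Ding and Mossel [8] bounded its conductance in terms of the density of the subset. Fei and Ferreira Pinto [9] proved a Poincaré inequality with gap proportional to that density; see also [3, 5]. Proposition 1 below is a counterpart on Poisson space. It allows arbitrary monotone weights and gains a logarithmic factor, which we need to obtain the exact worst-case order.

### 3.3 Objectives of this work

We want a rate which depends on the added moves only through the weight they leave to the plain moves and the null move. A spectral gap is suitable, since it passes to reversible mixtures (see [21]).

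Section 4 proves the required inequalities. Section 5 applies them to the sampler. Section 6 gives the examples showing sharpness.

## 4 Improved Poincaré inequalities

For bounded $f$, define
$$\mathcal E(f)=\frac1Z\iint g(x\cup u)\,(D_uf(x))^2\,\sigma(du)\,\mu_1(dx)=\sum_{l\ge1}e_l(f),$$
where
$$e_l(f)=\int_{n(x)=l}\ \sum_{u\in x}\big(f(x)-f(x\setminus u)\big)^2\,\pi(dx).$$

### 4.1 Two functions with disjoint supports

We start with a standard consequence of the variational formula for entropy. Let $\kappa(r)=r\log r-r+1$, with $\kappa(0)=1$.

**Lemma 1.** *Let $F:\mathcal C\to[0,1]$ and $t>0$. Suppose that $M=\int F\,d\mu_t>0$, and put $r(u)=M^{-1}\int F(x\cup u)\,\mu_t(dx)$. Then*
$$t\int\kappa(r)\,d\sigma\le\log(1/M).$$

*Proof.* Let $s$ be a bounded function on $S$. By the Mecke formula, the mean of $\sum_{u\in x}s(u)$ under $F\mu_t/M$ is $t\int sr\,d\sigma$. Jensen's inequality and $F\le 1$ give
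$$\exp\Big(t\int sr\,d\sigma\Big)\le\frac1M\exp\Big(t\int(e^s-1)\,d\sigma\Big).$$
Since $r\le1/M$, we may take $s=\log\max(r,\varepsilon)$ and let $\varepsilon\to0$. ∎

Two nonincreasing functions of a Poisson process are positively correlated. Hence two nonnegative functions with disjoint supports cannot both be close to nonincreasing, unless one of them is small. The use of this idea to rule out bottlenecks is due to Ding and Mossel [8]. The next lemma is the quantitative form that we need. Its proof reveals the points progressively, as in the localization method of [4, 16].

Fix $a=40$ and $A=72a^4$.

**Lemma 2.** *Let $\varphi_1,\varphi_2:\mathcal C\to[0,1]$ satisfy $\varphi_1\varphi_2=0$. Put*
$$m_i=\int\varphi_i^2\,d\mu_1,\qquad J(x)=\sum_{i=1}^2\int\big(D_u\varphi_i(x)\big)_+^2\,\sigma(du).$$
*If $m\in(0,1]$ and $m_1,m_2\le m$, then*
$$m_1m_2\log(e/m)\le 2A\int J\,d\mu_1 .$$

*Proof.* **Step 1: an auxiliary function.** For $M_1,M_2\in(0,1]$, put
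$$\ell_i=a+\log\frac1{M_i},\qquad H=\frac{\ell_1\ell_2}{\ell_1+\ell_2},\qquad \Gamma(M_1,M_2)=M_1M_2H .$$
Let $\alpha_1=\ell_2/(\ell_1+\ell_2)$ and $\alpha_2=1-\alpha_1$. Then $\partial H/\partial\ell_i=\alpha_i^2$, and
$$H=\alpha_1^2\ell_1+\alpha_2^2\ell_2,\qquad \tfrac12\min_i\ell_i\le H\le\min_i\ell_i,\qquad M_i\ell_i^{\,j}\le a^j\quad(1\le j\le4). \tag{2}$$
The last bound holds because $\ell^je^{-\ell}$ decreases for $\ell\ge j$.

We have $\partial_1\Gamma=M_2(H-\alpha_1^2)$, and symmetrically for $\partial_2\Gamma$. Setting $\Gamma=0$ when $M_1M_2=0$ therefore gives a $C^1$ function on $[0,1]^2$. It is nondecreasing in each variable, and $\Gamma\le a\min(M_1,M_2)$.

For $0<t\le1$ and $y\in\mathcal C$, now put
$$M_i(t,y)=T_t(\varphi_i^2)(y),\qquad U(t,y)=\frac{\Gamma(M_1(t,y),M_2(t,y))}{t}-A\,T_tJ(y).$$
By (2), it is enough to prove that $U(1,\emptyset)\le0$. We shall show that
$$U(t,y)>0\quad\Longrightarrow\quad\partial_tU(t,y)\le\int D_uU(t,y)\,\sigma(du). \tag{3}$$

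**Step 2: (3) implies the lemma.** Let $V(t)=\int U_+^2(t,y)\,\mu_{1-t}(dy)$. On compact subintervals of $(0,1]$, both $U$ and $\partial_tU$ are bounded uniformly in $y$. We may therefore differentiate as in (1):
$$V'(t)=\int\Big[2U_+\,\partial_tU-\int D_u(U_+^2)\,\sigma(du)\Big]d\mu_{1-t}.$$
By convexity, $D_u(U_+^2)\ge2U_+D_uU$. So (3) gives $V'\le0$.

For each $y$, there is an index $i$ with $\varphi_i(y)=0$. For this index, as $t\to0$,
$$M_i(t,y)=t\int\varphi_i(y\cup u)^2\,\sigma(du)+O(t^2)\le tJ(y)+O(t^2).$$
Also $T_tJ(y)=J(y)+O(t)$. Both error terms are uniform in $y$. Hence $U(t,y)\le(a-A)J(y)+O(t)$, and $V(t)\to0$. It follows that $U_+^2(1,\emptyset)=V(1)=0$.

**Step 3: reformulation of (3).** Fix $(t,y)$ with $U(t,y)>0$. Then $M_1M_2>0$, and we can put
$$r_i(u)=\frac{M_i(t,y\cup u)}{M_i(t,y)}.$$
Below, $M_i,\ell_i,\alpha_i$ and $H$ are evaluated at $(t,y)$. By (1), the terms in $T_tJ$ cancel in (3). After multiplication by $t/(M_1M_2)$, the inequality to prove becomes
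$$\frac Ht+\int\Delta(r_1,r_2)\,d\sigma\ge0, \tag{4}$$
where
$$\Delta(r_1,r_2)=\frac{\Gamma(r_1M_1,r_2M_2)}{M_1M_2}-H-\sum_i(r_i-1)(H-\alpha_i^2).$$

Two estimates on the $r_i$ are available. First, Lemma 1 applied to $\varphi_i^2(y\cup\cdot)$ gives
$$\int\kappa(r_i)\,d\sigma\le\frac{\ell_i-a}{t}. \tag{5}$$
Second, Minkowski's inequality gives
$$\sqrt{r_i(u)M_i}\le\sqrt{M_i}+\sqrt{T_t\big[(D_u\varphi_i)_+^2\big](y)} .$$
Since $U(t,y)>0$, we deduce
$$\int(\sqrt{r_1}-1)_+^2\,d\sigma\le\frac{T_tJ(y)}{M_1}\le\frac{M_2H}{At}, \tag{6}$$
and the same bound with the indices exchanged.

**Step 4: a pointwise bound on $\Delta$.** Put $\rho_i=\min(r_i,4)$ and $d_i=|\rho_i-1|$. Since $\Gamma$ is nondecreasing,
$$\Delta(r_1,r_2)\ge\Delta(\rho_1,\rho_2)-H\sum_i(r_i-\rho_i).$$

Suppose first that $\rho_1\rho_2>0$, and let $s_i=-\log\rho_i$. Using $\alpha_1\ell_1=\alpha_2\ell_2$, we have the identity
$$\frac{(\ell_1+s_1)(\ell_2+s_2)}{\ell_1+\ell_2+s_1+s_2}=H+\alpha_1^2s_1+\alpha_2^2s_2-Q,\qquad Q=\frac{(\alpha_1s_1-\alpha_2s_2)^2}{\ell_1+\ell_2+s_1+s_2}.$$
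The elementary inequality $\sqrt\rho\,|\log\rho|\le|\rho-1|$ shows that $\rho_is_i^2\le d_i^2$. It also shows that $\rho_is_i=\eta_i(1-\rho_i)$ for some $\eta_i\in[0,2]$. Substitution gives
$$\Delta(\rho_1,\rho_2)=\big(H-\alpha_1^2\eta_1-\alpha_2^2\eta_2\big)(1-\rho_1)(1-\rho_2)-\sum_i\alpha_i^2\kappa(\rho_i)-\rho_1\rho_2Q .$$

The first coefficient lies in $[0,H]$, because $H\ge20$. The product $(1-\rho_1)(1-\rho_2)$ can be negative only if one of the $\rho_i$ exceeds $1$. Moreover $\kappa(\rho_i)\le\kappa(r_i)$.

The numerator of $Q$ is at most $\alpha_1s_1^2+\alpha_2s_2^2$. Its denominator is at least $\frac{16}{17}(\ell_1+\ell_2)$, because $s_i\ge-\log4$ and $\ell_i\ge40$. Using $\rho_i\le4$, we obtain
$$\begin{aligned}\Delta(r_1,r_2)\ge{}&-\sum_i\alpha_i^2\kappa(r_i)-\frac{17}{4}\,\frac{\alpha_1d_1^2+\alpha_2d_2^2}{\ell_1+\ell_2}\\&-H\big[(\rho_1-1)_+d_2+(\rho_2-1)_+d_1\big]-H\sum_i(r_i-\rho_i).\end{aligned} \tag{7}$$
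By continuity, (7) also holds when $\rho_1\rho_2=0$.

**Step 5: integration.** We treat the four terms of (7) in turn. By (5) and (2),
$$\frac Ht-\sum_i\alpha_i^2\int\kappa(r_i)\,d\sigma\ge\frac{a(\alpha_1^2+\alpha_2^2)}{t}\ge\frac{20}{t}.$$

Since $\kappa''\ge1/4$ on $(0,4]$, we have $d_i^2\le8\kappa(\rho_i)$. Hence $\int d_i^2\,d\sigma\le8\ell_i/t$, and
$$\frac{17}{4}\int\frac{\alpha_1d_1^2+\alpha_2d_2^2}{\ell_1+\ell_2}\,d\sigma\le\frac{68\,\alpha_1\alpha_2}{t}\le\frac{17}{t}.$$

Next, $(\rho_1-1)_+\le3(\sqrt{r_1}-1)_+$. The Cauchy–Schwarz inequality, (6) and (2) give
$$H\int(\rho_1-1)_+d_2\,d\sigma\le\frac1t\sqrt{\frac{72M_2H^3\ell_2}{A}}\le\frac1t\sqrt{\frac{72a^4}{A}}=\frac1t .$$

Finally, $r_1-\rho_1\le2(\sqrt{r_1}-1)_+^2$, so that
$$H\int(r_1-\rho_1)\,d\sigma\le\frac{2M_2H^2}{At}\le\frac{2a^2}{At}\le\frac1{2t}.$$

The last two bounds also hold with the indices exchanged. The left side of (4) is therefore at least $(20-17-2-1)/t=0$. ∎

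### 4.2 Locally stable processes

**Proposition 1.** *Under Condition 1, every bounded $f$ satisfies*
$$Z\log(e/Z)\,\operatorname{Var}_\pi(f)\le5\cdot10^{10}\,\mathcal E(f).$$

*Proof.* We use Maz'ya's dyadic truncation (see [1]). Suppose first that $f\ge0$ and $\pi(f=0)\ge1/2$. For $j\in\mathbb Z$, let
$$f_j=\min\big\{(2^{-j}f-1)_+,\,1\big\}.$$
Between any two configurations, the increments of the functions $2^jf_j$ have a common sign and add up to the increment of $f$. Therefore $\sum_j4^j\mathcal E(f_j)\le\mathcal E(f)$.

Take $\varphi_1=\sqrt g\,f_j$ and $\varphi_2=\sqrt g\,(1-f_{j-1})$. Their product vanishes, and
$$Z\,\pi(f\ge2^{j+1})\le m_1\le Z,\qquad Z/2\le m_2\le Z .$$
Since $g$ is nonincreasing, every $\psi\ge0$ satisfies
$$D_u(\sqrt g\,\psi)(x)\le\sqrt{g(x\cup u)}\,D_u\psi(x).$$
Hence $\int J\,d\mu_1\le Z\big(\mathcal E(f_j)+\mathcal E(f_{j-1})\big)$. Lemma 2 with $m=Z$ gives
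$$Z\log(e/Z)\,\pi(f\ge2^{j+1})\le4A\big(\mathcal E(f_j)+\mathcal E(f_{j-1})\big).$$
Multiply by $4^j$ and sum over $j$. Since $\sum_j4^j\mathbf 1(f\ge2^{j+1})\ge f^2/12$, we get
$$Z\log(e/Z)\,\pi(f^2)\le240A\,\mathcal E(f).$$

For a general $f$, subtract a median and apply this bound to the positive and negative parts. Their energies add up to at most $\mathcal E(f)$. Finally, $240A<5\cdot10^{10}$. ∎

### 4.3 Repulsive processes

Proposition 1 is weakest when $Z$ is small. In that case $\pi(\emptyset)=e^{-\Lambda}/Z$ is comparatively large. For a repulsive process, a path argument in the manner of [7] takes advantage of this.

For $(u_1,\dots,u_n)\in S^n$, write $x_l=\{u_1,\dots,u_l\}$ and $\delta_l=f(x_l)-f(x_{l-1})$. On configurations of $n$ points, $\pi$ is given by $\pi(\emptyset)\,g\,\sigma^n/n!$. Thus
$$(l-1)!\,e_l(f)=\pi(\emptyset)\int_{S^l}g(x_l)\,\delta_l^2\,d\sigma^l . \tag{8}$$

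**Proposition 2.** *Under Conditions 1 and 2, every bounded $f$ satisfies*
$$(1+\Lambda)\,e^{-\Lambda/2}\operatorname{Var}_\pi(f)\le10^{11}\,\mathcal E(f).$$

*Proof.* The function $z\log(e/z)$ increases on $(0,1]$. If $Z\ge e^{-\Lambda/2}$, then $Z\log(e/Z)\ge\frac12(1+\Lambda)e^{-\Lambda/2}$, and Proposition 1 gives the result.

Suppose now that $Z<e^{-\Lambda/2}$. Put
$$w_j=\frac1{j!}\int_{S^j}g\,d\sigma^j,\qquad w(s)=\sum_{j\ge0}w_js^j .$$
Then $w(s)\le e^{s\Lambda}$, and $w(1)=Ze^\Lambda\le e^{\Lambda/2}$.

Fix $n\ge1$. Let $c_l=l(l+1)$ for $l<n$, and $c_n=n$. Since $\sum_{l\le n}1/c_l=1$,
$$\big(f(x_n)-f(\emptyset)\big)^2\le\sum_{l=1}^nc_l\,\delta_l^2 .$$
Condition 2 gives $g(x_n)\le g(x_l)\,g(x_n\setminus x_l)$. With $j=n-l$, it follows from (8) that
$$\frac{\pi(\emptyset)}{n!}\int_{S^n}g(x_n)\,c_l\,\delta_l^2\,d\sigma^n\le\frac{c_l\,(l-1)!\,j!}{(l+j)!}\,w_j\,e_l(f).$$
For $j=0$, the fraction on the right equals $1$. For $j\ge1$, it equals $(l+1)!\,j!/(l+j)!$, which is nonincreasing in $l$. In both cases it is at most $2/(j+1)$. Summing over $l$ and $j$ gives
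$$\operatorname{Var}_\pi(f)\le\pi\big((f-f(\emptyset))^2\big)\le2\,\mathcal E(f)\int_0^1w(s)\,ds .$$

For $0\le v\le1$, Hölder's inequality and $\frac12-\frac1e>\frac18$ give
$$w(e^{-v})\le w(1)^{1-v}\,w(1/e)^v\le e^{\Lambda/2-v\Lambda/8}.$$
Hence $\int_{1/e}^1w\le e^{\Lambda/2}/(1+\Lambda/8)$. The bound $w(s)\le e^{s\Lambda}$ gives $\int_0^{1/e}w\le e^{\Lambda/2}\min(1,1/\Lambda)$. Altogether $\int_0^1w\le10\,e^{\Lambda/2}/(1+\Lambda)$, which proves the result in this case. ∎

### 4.4 One proposal per step

The form $\mathcal E$ describes a process in which each point dies at rate one. The sampler examines only one point per step, so the relevant form is
$$\widehat{\mathcal E}(f)=\sum_{l\ge1}\frac{e_l(f)}{\max(l,\Lambda)} .$$
Although $l$ is unbounded, only a factor of order $1+\Lambda$ is lost.

**Lemma 3.** *Assume Condition 1. Let $\gamma\in(0,1]$ satisfy $\gamma\operatorname{Var}_\pi(f)\le\mathcal E(f)$ for all bounded $f$. Then, for all bounded $f$,*
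$$\gamma\operatorname{Var}_\pi(f)\le10(1+\Lambda)\,\widehat{\mathcal E}(f).$$

*Proof.* By (8) and the monotonicity of $g$, for $n\ge l$,
$$\pi(\emptyset)\int_{S^n}g(x_n)\,\delta_l^2\,d\sigma^n\le\Lambda^{n-l}(l-1)!\,e_l(f). \tag{9}$$
Let $N=\lceil4\Lambda\rceil$. Split $\widehat{\mathcal E}(f)=E_1+E_2$ into the terms $l\le N$ and the terms $l>N$. Put $\tilde f(x)=f(x)$ if $n(x)\le N$. Otherwise, let $\tilde f(x)$ be the average of $f$ over the subsets of $x$ with $N$ points.

*Energy of $\tilde f$.* For $n>N$,
$$\tilde f(x_n)-\tilde f(x_{n-1})=\frac Nn\,\mathbb E\big[D_{u_n}f(y)-D_vf(y)\big].$$
Here $y$ is a uniform subset of $x_{n-1}$ with $N-1$ points, and $v$ is uniform in $x_{n-1}\setminus y$. By symmetry of the variables and (9),
$$e_n(\tilde f)\le4\,\frac{\Lambda^{n-N}(N-1)!}{(n-1)!}\,e_N(f)\le4\cdot4^{-(n-N)}e_N(f).$$
Hence $\mathcal E(\tilde f)\le\frac73\sum_{l\le N}e_l(f)\le\frac73NE_1$.

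*Distance from $f$ to $\tilde f$.* On configurations with $n>N$ points, $f-\tilde f$ is the average of $\sum_{l=N+1}^n\delta_l$ over all orderings. By Jensen's inequality and (9), the $l$-th term has squared $L^2(\pi)$ norm on this level at most
$$\frac{\Lambda^{n-l}(l-1)!}{n!}\,e_l(f)\le4^{-(n-l)}\frac{e_l(f)}{l}.$$
The triangle inequality and Young's convolution inequality give
$$\pi\big((f-\tilde f)^2\big)\le\sum_{n>N}\Big(\sum_{l=N+1}^n2^{-(n-l)}\sqrt{e_l(f)/l}\Big)^2\le4E_2 .$$

Combining the two estimates,
$$\operatorname{Var}_\pi(f)\le\Big(\sqrt{\tfrac{7N}{3\gamma}E_1}+\sqrt{4E_2}\Big)^2\le\Big(\frac{7N}{3\gamma}+4\Big)\widehat{\mathcal E}(f).$$
The result follows from $N\le4\Lambda+1$ and $\gamma\le1$. ∎

## 5 Convergence of the point process sampler

### 5.1 Algorithm

**Algorithm B.** *From the current state $x\in\mathcal C_h$:*

1. *Select a plain birth with probability $p_b(x)$, a plain death with probability $p_d(x)$, or the null move with probability $p_I(x)$. With the remaining probability, select any other move that fits Green's framework [13].*
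2. *Draw a proposal from the selected move.*
3. *Accept it with probability $\min(1,\text{Green's ratio})$, and otherwise stay at $x$.*

The ratio for a plain birth is
$$\frac{p_d(x\cup u)}{p_b(x)}\,\frac{h(x\cup u)}{h(x)}\,\frac{\nu(S)}{n(x)+1},$$
and the ratio for the reverse death is its inverse. A death selected at $\emptyset$ does nothing, and proposals outside $\mathcal C_h$ are rejected.

By Green's construction, the kernel $P$ is $\pi$-reversible. This is the only property of the other moves that the rate requires.

### 5.2 Conditions

**Condition 3 (mixture).** *There is $p>0$ such that $p_b(x),p_d(x),p_I(x)\ge p$ for all $x\in\mathcal C_h$.*

Reversibility says nothing about a move on a $\pi$-null set. To cover every starting point, we use one more condition.

**Condition 4 (growth).** *No step increases $n(x)$ by more than one. There are $\beta\in(0,p)$ and $n_0$ such that, whenever $n(x)\ge n_0$, the probability of an increase is at most $\beta$.*

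### 5.3 Property

**Theorem.** *Assume Conditions 1 and 3, and let $c=10^{-12}$. Put*
$$\theta=c\,p\,\frac{Z\log(e/Z)}{1+\Lambda}, \tag{10}$$
*which is at least $c\,p\,e^{-\Lambda}$. If Condition 2 also holds, one may instead take*
$$\boxed{\theta=c\,p\,e^{-\Lambda/2}.} \tag{11}$$

1. *For all $f\in L^2(\pi)$ and $k\ge0$,*
$$\|P^kf-\pi(f)\|_{L^2(\pi)}\le(1-\theta)^k\|f-\pi(f)\|_{L^2(\pi)},$$
$$\|P^k(\emptyset,\cdot)-\pi\|_{TV}\le\tfrac12\,e^{\Lambda/2}(1-\theta)^k .$$
2. *There is an absorbing set $\mathcal C_0\subset\mathcal C_h$, with $\emptyset\in\mathcal C_0$ and $\pi(\mathcal C_0)=1$, on which the chain is aperiodic, $\pi$-irreducible, Harris recurrent and geometrically ergodic.*
3. *Under Condition 4, one may take $\mathcal C_0=\mathcal C_h$. Condition 4 holds for a finite mixture of the kernels of [20, Section 5.1] whose neighborhood relations satisfy the partition condition.*

Part 3 contains the main result of [20], without its bounds on densities and Jacobians and without constant weights. Parts 1 and 2 do not need the partition condition either. The rate $\theta$ is asserted only in part 1. We have not tried to optimize $c$.

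### 5.4 Proof: rate of convergence

Let $x\in\mathcal C_h$ and $u\in x$. The probability that a plain death removes $u$ is
$$\min\Big\{\frac{p_d(x)}{n(x)},\ \frac{p_b(x\setminus u)\,h(x\setminus u)}{\nu(S)\,h(x)}\Big\}\ge\frac{p}{\max(n(x),\Lambda)} . \tag{12}$$
By reversibility, for bounded $f$,
$$\langle f,(I-P)f\rangle_\pi\ge\iint_{n(y)<n(x)}(f(x)-f(y))^2\,\pi(dx)P(x,dy)\ge p\,\widehat{\mathcal E}(f).$$
Apply Lemma 3, with $\gamma$ given by Proposition 1 or Proposition 2. This yields
$$\langle f,(I-P)f\rangle_\pi\ge\theta\operatorname{Var}_\pi(f), \tag{13}$$
and (13) extends to $L^2(\pi)$ by density.

The null move gives $P=pI+(1-p)P'$, where $P'$ is a reversible Markov kernel. So the spectrum of $P$ on centered functions lies in $[-1+2p,\,1-\theta]$. Since $\theta\le p$, the $L^2$ bound follows.

The point mass at $\emptyset$ has density $\mathbf 1_{\{\emptyset\}}/\pi(\emptyset)$ with respect to $\pi$. The variance of this density is at most $1/\pi(\emptyset)\le e^\Lambda$. Reversibility and the Cauchy–Schwarz inequality give the total variation bound. This proves part 1.

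### 5.5 Proof: stability properties

#### 5.5.1 Geometric ergodicity on an absorbing set

Let $\tau=\inf\{k\ge0:X_k=\emptyset\}$. If $f(\emptyset)=0$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_\pi(f)\ge\pi(\emptyset)\pi(f^2)$. By (13) and the lower bound on the spectrum, the kernel killed at $\emptyset$ has norm at most $1-\theta\pi(\emptyset)$. Hence
$$\mathbb P_\pi(\tau>k)\le(1-\theta\pi(\emptyset))^k .$$

Choose $s>1$ with $\mathbb E_\pi s^\tau<\infty$, and put $\mathcal C_0=\{x\in\mathcal C_h:\mathbb E_xs^\tau<\infty\}$. This set contains $\emptyset$ and has full measure.

It is also absorbing. For $x\ne\emptyset$, this follows from $\mathbb E_xs^\tau=s\int P(x,dy)\,\mathbb E_ys^\tau$. For $x=\emptyset$, it follows from $\pi(\emptyset)P(\emptyset,\mathcal C_0^c)\le\pi(\mathcal C_0^c)=0$.

For $x\in\mathcal C_0$, the strong Markov property and part 1 give
$$\|P^k(x,\cdot)-\pi\|_{TV}\le s^{-k/2}\,\mathbb E_xs^\tau+\tfrac12e^{\Lambda/2}(1-\theta)^{k/2}.$$
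This is geometric ergodicity on $\mathcal C_0$.

#### 5.5.2 Irreducibility and Harris recurrence

Suppose that $P^k(x,\cdot)\to\pi$ in total variation at every point of an absorbing set. The chain is then $\pi$-irreducible and aperiodic on that set.

Let $\pi(B)>0$, and let $\psi(x)$ be the probability of visiting $B$ infinitely often from $x$. Then $\psi(x)=P^k\psi(x)\to\pi(\psi)$, so $\psi$ is constant on the set. This constant is at least $\lim_kP^k(x,B)=\pi(B)>0$. By Lévy's zero–one law, it equals $1$. This proves Harris recurrence, and part 2.

#### 5.5.3 All starting configurations

Here we use the drift function of [10, 20]. By (12) and Condition 3,
$$P^m(x,\{\emptyset\})\ge\big(p/\max(1,\Lambda)\big)^m\qquad\text{whenever }n(x)\le m .$$
So the chain on $\mathcal C_h$ is irreducible and aperiodic, and every set $\{n(x)\le m\}$ is small.

Assume Condition 4. Choose $1<\lambda<p/\beta$, and let $W(x)=\lambda^{n(x)}$. If $n(x)\ge\max(n_0,\Lambda)$, a death occurs with probability at least $p$, by (12). Therefore
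$$PW(x)\le\big[1-(\lambda-1)(p/\lambda-\beta)\big]W(x).$$
On the remaining configurations, which form a small set, $PW$ is bounded.

For an irreducible aperiodic chain, such a drift inequality implies $\sum_kr^k\|P^k(x,\cdot)-\pi\|_{TV}<\infty$ for some $r>1$ and every $x$ with $W(x)<\infty$ [18, Theorem 15.0.1]. Section 5.5.2 then applies to the whole of $\mathcal C_h$.

It remains to check Condition 4 for the kernels of [20]. Write $n=n(x)$. Moves that modify a point do not change $n$. A plain birth occurs with probability at most $\Lambda/(n+1)$.

A death in a neighborhood picks a related pair uniformly, and then one of its two points. Let $N_\sim(x)$ be the number of related pairs in $x$. If the partition has $q$ cells, convexity gives $N_\sim(x)\ge n(n-q)/(2q)$. For $n>q$, the probability of picking $v$ in $x\cup v$ thus satisfies
$$j_d^{x\cup v}(v)\le\frac{n}{2N_\sim(x)}\le\frac q{n-q}.$$
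By the form of Green's ratio, the density with respect to $\nu$ of an accepted birth at $v$ is at most
$$\frac{h(x\cup v)}{h(x)}\,j_d^{x\cup v}(v),$$
whatever the proposal density. Such a birth therefore occurs with probability at most $\Lambda q/(n-q)$. All these bounds tend to zero as $n\to\infty$, which proves part 3. ∎

## 6 Examples

Let $\operatorname{gap}(P)$ be the largest constant that can replace $\theta$ in (13). Any $\theta$ for which the $L^2$ bound of the theorem holds is at most $\operatorname{gap}(P)$.

For $p\le1/3$, let $P_p$ be Algorithm B with $p_b=p_d=p$ and $p_I=1-2p$.

### 6.1 Two mutually exclusive types of objects

This is the continuous version of the hard core model on a complete bipartite graph, a classical example of metastability (see [6]).

Split $S$ into two sets $S_1,S_2$ of equal measure. Let $h(x)=R^{n(x)}$ if $x\subset S_1$ or $x\subset S_2$, and $h(x)=0$ otherwise. Conditions 1 and 2 hold, and $\pi(\emptyset)=1/(2e^{\Lambda/2}-1)$.

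Let $f$ equal $1$ on nonempty subsets of $S_1$, $-1$ on nonempty subsets of $S_2$, and $0$ at $\emptyset$. Then $\operatorname{Var}_\pi(f)=1-\pi(\emptyset)$. Under $P_p$, only transitions to or from $\emptyset$ change $f$. Hence $\langle f,(I-P_p)f\rangle_\pi\le p\,\pi(\emptyset)$, and
$$\operatorname{gap}(P_p)\le\frac{p}{2(e^{\Lambda/2}-1)} .$$
Together with (11), this gives the following result.

**Corollary.** *Fix $\Lambda\ge1$ and $0<p\le1/3$. Over all targets and samplers satisfying Conditions 1, 2 and 3 with these constants,*
$$10^{-12}\,p\,e^{-\Lambda/2}\ \le\ \inf\operatorname{gap}(P)\ \le\ 2\,p\,e^{-\Lambda/2}.$$

Moves acting on one point cannot improve the exponent in this example. Suppose that each step adds, removes or replaces at most one point, as in [20]. Then $f$ can change only from a configuration with $n(x)\le1$. These configurations have mass $(1+\Lambda)\pi(\emptyset)$, so
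$$\operatorname{gap}(P)\le\frac{1+\Lambda}{e^{\Lambda/2}-1}.$$

### 6.2 An attractive process

Fix $Z\in(e^{-\Lambda},1)$. Choose $B\subset S$ such that $b=\sigma(B)>\log(1/Z)$. Let $g(x)=1$ if $x\cap B=\emptyset$, and $g(x)=\varepsilon$ otherwise. Here $\varepsilon\in(0,1)$ is determined by
$$Z=e^{-b}+\varepsilon(1-e^{-b}).$$
The density $h(x)=R^{n(x)}g(x)$ satisfies Condition 1.

Let $G=\{x:x\cap B\ne\emptyset\}$. Then $\operatorname{Var}_\pi(\mathbf 1_G)=\pi(G)\,e^{-b}/Z$. The chain $P_p$ can leave $G$ only when $B$ contains exactly one point, and this point is selected for a death.

Given $G$, there is exactly one point in $B$ with probability $b/(e^b-1)\le(1+b)e^{-b}$. The number $N'$ of points outside $B$ is an independent Poisson variable of mean $\Lambda-b$. It satisfies $\mathbb E[1/(1+N')]\le2/(1+\Lambda-b)$. Testing with $\mathbf 1_G$ gives
$$\operatorname{gap}(P_p)\le\frac{2p\,Z(1+b)}{1+\Lambda-b}.$$
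For $b$ close enough to $\log(1/Z)$, we obtain
$$\operatorname{gap}(P_p)\le\frac{3p\,Z\log(e/Z)}{1+\Lambda+\log Z}.$$

This has two consequences.

- For fixed $\eta\in(0,1)$, the bound (10) is sharp up to a constant depending only on $\eta$, throughout the range $e^{-(1-\eta)\Lambda}\le Z<1$.
- For $Z$ close to $e^{-\Lambda}$, the gap is at most $4p(1+\Lambda)e^{-\Lambda}$. So (11) fails without repulsion.

## Conclusion

Under local stability and the mixture condition, we have obtained an explicit rate for reversible jump point process samplers, whatever reversible moves are added. For fixed $p$ and large $\Lambda$, the worst-case relaxation time has order exactly $e^{\Lambda/2}$ over repulsive processes. Over all locally stable processes it is $e^{\Lambda+O(\log\Lambda)}$.

Two points remain open. When $Z$ is close to $e^{-\Lambda}$, our upper and lower bounds for general locally stable processes differ by a factor of order $1+\Lambda$. Also, for an arbitrary nonempty initial configuration, we prove geometric convergence under Condition 4, but not at the rate $\theta$.
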